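# On the Support Size of Optimal Design Measures with Binary Design Points under Asymmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**: With $q$ parameters and binary design points, an optimal design measure under second-order least squares estimation needs at least $q$ support points. We show that, for even $q$, the *A*-criterion does not allow $q+O(1)$. Whenever the asymmetry parameter $t$ is below $(q+1)/(q+2)$, at least $q+(1-o(1))\log_2\log q$ points are needed. This rises to $q+(2-o(1))\log q/\log\log q$ for all but finitely many $t$ in an explicit subinterval. The first bound also holds for the number of distinct blocks in balanced incomplete block designs whose block size is a fixed fraction of the number $q$ of symbols. In the other direction, for all $q\ge3$ and all $t$, we construct *D*- and *A*-optimal design measures with $q+O(q^{1/6}\log^3q)$ support points, and with $q+O(\log^4q)$ if the Hadamard conjecture holds.

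## 1. Introduction

Second-order least squares (SLS) estimation exploits asymmetry of the errors to improve on ordinary least squares (Wang and Leblanc, 2008). The associated design problem was formulated by Gao and Zhou (2014). Bose and Mukerjee (2015), hereafter BM, obtained equivalence theorems for it and applied them to $q$-dimensional binary design points, extending the work of Huda and Mukerjee (1988) on spring balance weighing designs. Later work includes algorithms (Yin and Zhou, 2017) and results on the number of support points in several regression models (Yeh and Zhou, 2021).

The optimal measures found by BM have exponentially many support points. Using balanced incomplete block (BIB) designs, where these exist, they reduced this number over certain ranges of asymmetry. It becomes $q$ for $q\equiv3\pmod4$, $2q$ for $q\equiv1\pmod 4$ and, under the *A*-criterion, $2q-2$ for even $q$. Estimability alone requires $q$ points. We ask how far the reduction can be taken without giving up exact optimality.

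The closest earlier lower bound that we know concerns BIB designs with repeated blocks. Van Lint and Ryser (1972) proved that such a design on $q$ symbols has at least $q+2$ distinct blocks, unless it is a multiple of a symmetric design. See Foody and Hedayat (1977) for the general study of supports of BIB designs.

After some preparation in Section 2, we prove in Section 3.1 that, under the *A*-criterion with even $q$, the excess of the support size over $q$ tends to infinity unless the asymmetry is very strong. Section 3.2 shows that $(1+o(1))q$ points nevertheless always suffice, under either criterion, and that the excess is at most a fixed power of $\log q$ if the Hadamard conjecture is true. Section 3.3 gives the consequences for BIB designs. All proofs are in the appendix.

## 2. Optimal design measures and their moments

Let $q\ge3$, let $\Omega$ be the set of nonnull binary $q\times1$ vectors, and let $\Omega_j$ consist of those with $j$ ones. An observation at $x\in\Omega$ has expectation $x^T\theta$. A design measure $p$ is a probability distribution on $\Omega$, and its information matrix under SLS estimation is

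$$H(p)=G(p)-t\,g(p)g(p)^T,\qquad G(p)=E_p(xx^T),\qquad g(p)=E_p(x).$$

Here $t=\mu_3^2/\{\mu_2(\mu_4-\mu_2^2)\}\in[0,1)$ is determined by the central moments of the errors, and $t=0$ corresponds to ordinary least squares. A *D*-optimal measure maximizes $\log\det H(p)$, and an *A*-optimal measure maximizes $-\operatorname{tr}H(p)^{-1}$. We write $N_D(q,t)$ and $N_A(q,t)$ for the smallest support sizes of such measures. Both are at least $q$.

Let $1_q$ be the vector of ones, $I_q$ the identity matrix and $J_q=1_q1_q^T$. We code a design point by the sign vector $y=2x-1_q$. Two design measures are called *equivalent* if they have the same $E(y)$ and $E(yy^T)$, that is, the same $g$ and $G$. The measures that concern us satisfy

$$E(y)=\mu1_q,\qquad E(yy^T)=(1-\rho)I_q+\rho J_q \tag{1}$$

for some $\mu$ and $\rho$. The uniform measure $\nu_j$ on $\Omega_j$ does so with

$$\mu=s/q,\qquad \rho=(s^2-q)/\{q(q-1)\},\qquad\text{where } s=2j-q. \tag{2}$$

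For $q=2m$ and $0\le\gamma\le1$, the mixture $p_\gamma=(1-\gamma)\nu_m+\gamma\nu_{m+1}$ therefore has

$$\mu=2\gamma/q,\qquad \rho=(4\gamma-q)/\{q(q-1)\}. \tag{3}$$

Put $\gamma_1=m/(2m+1)$ and

$$t_0=\frac q{q+1},\qquad t_1=\frac{q+1}{q+2},\qquad t_2=1-\frac{q+\{4(q-1)^2+q^2\}^{1/2}}{2(q-1)^2}.$$

Theorems 2 and 3 of BM give the following.

(i) For $q=2m$, the measure $p_{\rm ev1}=p_{\gamma_1}$ is *D*-optimal if $t\le t_1$, and $p_{\rm ev2}=p_0$ is *A*-optimal if $t\le t_2$.

(ii) For $q=2m+1$, the measure $p_{\rm odd}=\nu_{m+1}$ is *D*- and *A*-optimal if $t\le t_0$.

BM treated the remaining values of $t$ numerically. The next two lemmas record what else we need.

**Lemma 1.** *For given $q$, $t$ and criterion, the optimal design measures form a single equivalence class.*

**Lemma 2.** (a) *Let $q$ be even. For $t_2<t<t_1$, there is a $\gamma(t)\in(0,\gamma_1)$ such that $p_{\gamma(t)}$ is A-optimal. The function $\gamma(t)$ takes no value more than twice.*

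(b) *Let $(t^*,p^*)$ be $(t_1,p_{\rm ev1})$ for even $q$ and $(t_0,p_{\rm odd})$ for odd $q$. Let $p^\circ$ be a design measure satisfying (1) with $\mu=\rho=0$. For $t^*\le t<1$, some mixture of $p^*$ and $p^\circ$ is D- and A-optimal.*

## 3. Support size

### 3.1 Lower bounds

Our first bound comes from a conflict between the moment equations and the integrality of inner products. We state it in a form that will also serve for BIB designs.

**Lemma 3.** *Let $c$ be a positive integer, and let $y_1,\dots,y_N\in\mathbb R^q$ satisfy $y_i^Ty_i=q$ and $c\,y_i^Ty_j\in\mathbb Z$ for all $i,j$. Suppose there are positive weights $\omega_i$ such that*

$$\sum_{i=1}^N\omega_iy_iy_i^T=I_q-\lambda J_q,\qquad \sum_{i=1}^N\omega_iy_i=\beta1_q,\qquad\text{where }|\beta|<\lambda .$$

*Then $d=N-q+1$ is positive and $q\le(2cd)^{2^d+1}$.*

**Theorem 1.** *Let $q\ge4$ be even and $0\le t<t_1$. Then $d=N_A(q,t)-q+1$ satisfies $q\le(2d)^{2^d+1}$. Hence, as $q\to\infty$, uniformly in such $t$,*

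$$N_A(q,t)\ge q+(1-o(1))\log_2\log q .$$

The range of $t$ in Theorem 1 cannot be extended to its endpoint. Suppose a Hadamard matrix of order $q+2$ exists, as it does for infinitely many $q$. It yields a symmetric BIB design with $q+1$ symbols and block size $(q+2)/2$. The familiar device of deleting one symbol leaves $q+1$ design points, and the uniform measure on these has $\mu=-\rho=1/(q+1)$. By (3), it is equivalent to $p_{\rm ev1}$. Thus $N_A(q,t_1)\le q+1$, and also $N_D(q,t)\le q+1$ for $t\le t_1$. In particular, Theorem 1 is false for the *D*-criterion.

Between $t_2$ and $t_1$, the optimal moments move with $t$. This feature of SLS estimation leads to a much larger bound.

**Theorem 2.** *Let $q\ge4$ be even. For all but finitely many $t\in(t_2,t_1)$, the number $d=N_A(q,t)-q+1$ satisfies $q\le(d+1)^{(d+1)/2}$. Hence, as $q\to\infty$, uniformly in such $t$,*

$$N_A(q,t)\ge q+(2-o(1))\frac{\log q}{\log\log q}.$$

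Both proofs have classical ingredients. That of Lemma 3 starts by completing a matrix to an orthogonal one. This is the Naimark complement of frame theory, and it is closely related to the method of Connor (1952) for BIB designs. The subsequent growth argument resembles the one that bounds denominators in a sum of unit fractions (cf. Curtiss, 1922). Theorem 2 uses a signed measure akin to the trades of Hedayat and Li (1979), together with the standard determinant bound for ill-conditioned sign matrices (cf. Alon and Vu, 1997).

Lemma 3 itself is asymptotically sharp. Let $a_1,\dots,a_d$ be the first $d\ge2$ Sylvester numbers $2,3,7,43,\dots$ and let $q$ be their product, so that $\sum q/a_j=q-1$ and $q\ge2^{2^{d-1}}$. Split the orthogonal complement of $1_q$ into orthogonal subspaces of dimensions $q/a_j$. In the $j$th, take the vertices of a centred regular simplex, with squared length $q$ and weight $1/(q+a_j)$. Distinct vectors then have inner product $0$ or $-a_j$, and the hypotheses hold with $c=1$, $\lambda=1/q$, $\beta=0$ and $N=q-1+d$. An asymptotic improvement of Theorem 1 must therefore use more about sign vectors than the integrality of their inner products.

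### 3.2 Upper bounds

We begin with a weighted version of the usual doubling construction. It improves on $2q-2$ already for $q=12$.

**Example 1.** Let $q=2r$ with $r\ge4$ even, and let $h>r$ be the order of a Hadamard matrix. Normalize one column to consist of ones, and let $\varepsilon$ be a random row of $r$ other columns. The entries of $\varepsilon$ are uncorrelated signs with mean zero. Let $y'$ follow a measure equivalent to $p_{\rm ev2}$ in dimension $r$. Take $y=(\varepsilon,-\varepsilon)$ with probability $r/(2r-1)$, and $y=(y',y')$ otherwise. Then $E(y)=0$ and any two coordinates have correlation $-1/(2r-1)$, so this measure is equivalent to $p_{\rm ev2}$. Hence

$$N_A(2r,0)\le N_A(r,0)+h .$$

Starting from the designs of BM for $q=6,8,10$, we obtain Table 1. If the Hadamard conjecture holds, we also get $N_A(q,t)\le q+4\log_2q-6$ whenever $q\ge8$ is a power of two and $t\le t_2$. □

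Table 1. *Support sizes of A-optimal design measures for $0\le t\le t_2$*

| $q$ | 12 | 16 | 20 | 24 | 32 | 40 | 48 | 64 | 96 |
|---|---|---|---|---|---|---|---|---|---|
| BM | 22 | 30 | 38 | 46 | 62 | 78 | 94 | 126 | 190 |
| Example 1 | 18 | 26 | 30 | 34 | 46 | 54 | 62 | 82 | 114 |

General $q$ and $t$ need a more flexible construction. Let $\Delta(q)$ be the least integer such that, for every integer $0\le r\le q$, some Hadamard matrix has its order in $[r+1,r+\Delta(q)]$. As in Example 1, one can then generate $r$ uncorrelated signs with mean zero on at most $r+\Delta(q)$ sample points.

Partition the $q$ coordinates into $\ell$ groups whose sizes $q_1,\dots,q_\ell$ are powers of two, size 1 being allowed. A *pattern* is a vector $\sigma\in\{0,\pm1\}^\ell$ other than $-1_\ell$. It prescribes the average of $y$ over each group. We say that a random pattern *represents* $(\mu,\rho)$ if it has the moments that the group averages have under (1), namely

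$$E(\sigma)=\mu1_\ell,\qquad E(\sigma\sigma^T)=(1-\rho)\operatorname{diag}(q_1^{-1},\dots,q_\ell^{-1})+\rho J_\ell . \tag{4}$$

**Lemma 4.** *If $\rho\le0$ and some random pattern represents $(\mu,\rho)$, then there is a design measure satisfying (1) whose support size is at most*

$$q+\binom{\ell+2}2(\ell+2+\log_2q)\{\ell+\Delta(q)\}.$$

**Lemma 5.** *For $q\ge600$, there is a single partition with $\ell\le600\log_2q$ for which each of the following is represented by a random pattern:*

(a) *the pair $(\mu,\rho)$ in (2), for every $s\in\{0,1,2\}$ with $s\equiv q\pmod2$;*

(b) *the pair $(0,0)$.*

**Theorem 3.** *There is an absolute constant $C$ such that, for all $q\ge3$ and $0\le t<1$, both $N_D(q,t)$ and $N_A(q,t)$ are at most*

$$q+C\{\Delta(q)+\log q\}\log^3q .$$

*In particular, uniformly in $t$, they are*

(a) *$q+O(q^{1/6}\log^3q)$ unconditionally;*

(b) *$q+O(\log^4q)$ if the Hadamard conjecture holds.*

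Part (b) uses $\Delta(q)\le4$. Part (a) uses the bound $\Delta(q)=O(q^{1/6})$, which follows from Livinskyi (2012); see Brent, Osborn and Smith (2012, Section 2). A recent preprint of Young (2026, Lemma 2) gives $\Delta(q)=O(q^{1/128})$, and the exponent in (a) improves accordingly. Within each of the ranges in (i) and (ii) of Section 2, the measure constructed does not depend on $t$.

### 3.3 BIB designs with repeated blocks

The same arguments bound the number of distinct blocks of a BIB design, however many blocks it has in all.

**Theorem 4.** (a) *Suppose a BIB design with $q$ symbols and block size $k$, $2\le k<q$, has $N$ distinct blocks. Put $d=N-q+1$ and $c=k(q-k)/\gcd(q,k)^2$. Then $q\le(2cd)^{2^d+1}$. Hence, if $q\to\infty$ with $k/q$ fixed,*

$$N\ge q+(1-o(1))\log_2\log q .$$

(b) *For every even $q\ge4$, some BIB design with $q$ symbols and block size $q/2$ has at most $q+C\{\Delta(q)+\log q\}\log^3q$ distinct blocks.*

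Thus, for any fixed ratio $k/q$, the additive constant in the bound of van Lint and Ryser can be replaced by a quantity tending to infinity.

Our findings on the reduction of support size may be collected as follows.

(a) The sizes $2q-2$ and $2q$ can be lowered to $(1+o(1))q$, and this size is attainable for every $t$ under both criteria.

(b) For even $q$, the worst-case excess $\max_tN_A(q,t)-q$ is at least $(2-o(1))\log q/\log\log q$. Under the Hadamard conjecture it is $O(\log^4q)$.

The exact order of the excess remains open. So does the question whether it is bounded for odd $q$, or under the *D*-criterion.

## Appendix: Proofs

***Proof of Lemma 1.*** Equivalent measures have the same $H$. Conversely, let $p$ and $p'$ be optimal and put $g_0=g(p)-g(p')$. As in (A.1) of BM,

$$H\{(p+p')/2\}=\{H(p)+H(p')\}/2+(t/4)g_0g_0^T .$$

Both criteria are strictly concave and strictly increasing on positive definite matrices. Hence $H(p)=H(p')$ and $tg_0=0$, which gives $G(p)=G(p')$. Finally, $g$ is the diagonal of $G$ because the design points are binary. □

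***Proof of Lemma 2.*** (a) We have $H(p_\gamma)=a(I_q-J_q/q)+bJ_q/q$, where

$$a=\frac{m^2-\gamma}{q(q-1)}>0,\qquad b=\frac{m^2+(q+1)\gamma-t(m+\gamma)^2}{q}>0 .$$

By Lemma 3(b) of BM, a measure with nonsingular $H$ is *A*-optimal if

$$(1-t)x^TH^{-2}x+t(x-g)^TH^{-2}(x-g)\le\operatorname{tr}H^{-1}\quad\text{for all }x\in\Omega .$$

For $p_\gamma$ and $x\in\Omega_j$, the left side equals

$$f(j)=q^{-1}\left[a^{-2}j(q-j)+b^{-2}\{(1-t)j^2+t(j-m-\gamma)^2\}\right].$$

Moreover, $(1-\gamma)f(m)+\gamma f(m+1)=(q-1)/a+1/b=\operatorname{tr}H^{-1}$. It therefore suffices that $f$ be concave with $f(m)=f(m+1)$. This equality is equivalent to

$$\Phi(t,\gamma):=(b/a)^2-\{q+1-2t(m+\gamma)\}=0 .$$

Now $\Phi(t,0)=(q-1)^2(1-t)^2-q(1-t)-1$, which is negative for $t_2<t<1$. At $\gamma=\gamma_1$ we have $m+\gamma=m/t_1$ and $a=1/(4t_1)$. Both $b/a$ and the term in braces then equal $q+1-qt/t_1$, which exceeds 1 for $t<t_1$. So $\Phi(t,\gamma_1)>0$, and there is a root $\gamma(t)\in(0,\gamma_1)$.

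At this root $t(m+\gamma)<m$, whence $b>a$ and $f$ is concave. For fixed $\gamma$, the function $\Phi$ is a polynomial of degree exactly two in $t$, which gives the last assertion.

(b) For any design measure $p$, the matrix $tH(p)$ is the covariance matrix of $x$ under $tp+(1-t)\delta_0$, where $\delta_0$ is the unit mass at the null vector. Hence $\operatorname{tr}H(p)\le q/(4t)$. By the inequalities between the arithmetic, geometric and harmonic means, any $p$ with $H(p)=I_q/(4t)$ is *D*- and *A*-optimal.

By (2) and (3), the measure $t^*p^*+(1-t^*)\delta_0$ has $E(y)=0$ and $E(yy^T)=I_q$. Put $\kappa=(1-t)/(1-t^*)$ and $p=\{\kappa t^*p^*+(1-\kappa)p^\circ\}/t$. Then $tp+(1-t)\delta_0$ has these same moments, so $tH(p)=I_q/4$. □

***Proof of Lemma 3.*** Put $y_0=1_q$, $\omega_0=\lambda$, $s_0=-\beta/\lambda$, and $s_i=1$ for $i\ge1$. With sums over $0\le i\le N$,

$$\sum\omega_iy_iy_i^T=I_q,\qquad\sum\omega_is_iy_i=0,\qquad\sum\omega_i=1,$$

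the last by taking traces. So the matrix with rows $\omega_i^{1/2}y_i^T$ has orthonormal columns, all orthogonal to the nonnull vector $(\omega_i^{1/2}s_i)$. In particular $d\ge1$.

Complete this matrix to an orthogonal one with rows $\omega_i^{1/2}(y_i^T,z_i^T)$, where $z_i\in\mathbb R^d$. Then $z_i^Tz_j=-y_i^Ty_j$ for $i\ne j$, and $\omega_i(q+\|z_i\|^2)=1$. Hence

$$\sum\omega_iz_iz_i^T=I_d,\qquad\omega_i\le1/q,\qquad c\,z_i^Tz_j\in\mathbb Z\quad(1\le i<j\le N). \tag{A.1}$$

The vector $(\omega_i^{1/2}s_i)$ is a combination of the last $d$ columns. So there is an $e\in\mathbb R^d$ with

$$z_i^Te=s_i\ \ (0\le i\le N),\qquad e=\sum\omega_is_iz_i,\qquad\|e\|^2=\sum\omega_is_i^2=1-\lambda(1-s_0^2)<1 .$$

For a subspace $V$ of $\mathbb R^d$, let $e_V$ be the projection of $e$ on $V$ and put $e'=e-e_V$. Let $W$ be the sum of $\omega_i$ over those $i\ge1$ with $z_i\notin V$. The terms with $z_i\in V$ vanish in $\|e'\|^2=\sum\omega_is_iz_i^Te'$. So the Cauchy–Schwarz inequality and (A.1) give $\|e'\|^2\le(W+\lambda s_0^2)^{1/2}\|e'\|$. Therefore

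$$0<1-\|e_V\|^2=\lambda(1-s_0^2)+\|e'\|^2\le\lambda+W\le1/q+W. \tag{A.2}$$

We now choose $V$. Call a pair $B,B'$ of disjoint subsets of $\{1,\dots,N\}$ *admissible* if $(z_i)_{i\in B}$ and $(z_i)_{i\in B'}$ are bases of the same subspace $V$, and the quantities $r=\dim V$ and $D=\prod_{i\in B\cup B'}(c^{1/2}\|z_i\|)$ satisfy

$$2cdD\le(2cd)^{2^r}. \tag{A.3}$$

The empty pair is admissible, with $D=1$. Fix an admissible pair with $r$ as large as possible. We claim that

$$1-\|e_V\|^2\ge1/D. \tag{A.4}$$

This is clear for $r=0$. Otherwise let $M=(z_i^Tz_j)_{i\in B,\,j\in B'}$, which is nonsingular. As $B$ and $B'$ are disjoint, $cM$ has integer entries. Expressing both bases in orthonormal coordinates of $V$ and applying Hadamard's inequality, we get $|\det(cM)|\le D$.

Write $e_V=\sum_{j\in B'}b_jz_j$. Inner products with $z_i$, $i\in B$, give $Mb=1_r$, and the inner product with $e$ gives $\|e_V\|^2=1_r^Tb=c\,1_r^T(cM)^{-1}1_r$. So $1-\|e_V\|^2$ is an integer multiple of $1/\det(cM)$. It is positive by (A.2), and (A.4) follows.

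Next, we claim that at most $d^2$ indices $i\ge1$ have $z_i\notin V$ and $\|z_i\|^2\le2dD$. Suppose there are more, and project these vectors on $V^\perp$, where they are all nonnull. Remove a maximal linearly independent subfamily, then another from what is left, and so on, $d+1$ times. Each has at most $d$ members, so all are nonempty. Their spans are nested and have dimensions between 1 and $d$. Hence two of the spans coincide, with dimension $k\ge1$, say.

Adjoin one of these two subfamilies to $B$ and the other to $B'$. This gives disjoint bases of a subspace of dimension $r+k$, and the new product $D'$ satisfies

$$2cdD'\le(2cdD)^{k+1}\le(2cd)^{2^r(k+1)}\le(2cd)^{2^{r+k}} .$$

This contradicts the maximality of $r$, and the claim follows.

Since $\sum\omega_i\|z_i\|^2=d$, the indices with $\|z_i\|^2>2dD$ have total weight at most $1/(2D)$. Thus $W\le1/(2D)+d^2/q$. With (A.2) and (A.4), this gives $q\le2D(d^2+1)\le4d^2D$. The result now follows from (A.3), as $r\le d$. □

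***Proof of Theorem 1.*** By (i) and Lemmas 1 and 2(a), every *A*-optimal measure is equivalent to some $p_\gamma$ with $0\le\gamma<\gamma_1$. Let it put positive masses $w_i$ on the sign vectors $y_1,\dots,y_N$. With $\mu$ and $\rho$ as in (3), take

$$\omega_i=w_i/(1-\rho),\qquad\lambda=-\rho/(1-\rho),\qquad\beta=\mu/(1-\rho).$$

The condition $|\beta|<\lambda$ reads $2\gamma(q-1)<q-4\gamma$, which is precisely $\gamma<\gamma_1$. So Lemma 3 applies with $c=1$. Taking logarithms twice gives the asymptotic form. □

***Proof of Theorem 2.*** Call $\gamma\in[0,1]$ *exceptional* if some subset of $\Omega$ carries a measure equivalent to $p_\gamma$, but none equivalent to $p_{\gamma'}$ for any other $\gamma'\in[0,1]$. Each subset accounts for at most one such value, so there are finitely many. By Lemma 2(a), $\gamma(t)$ is exceptional for only finitely many $t\in(t_2,t_1)$.

Fix any other $t$ in this interval and put $\gamma=\gamma(t)$. Let an *A*-optimal measure put positive masses $w_i$ on $y_1,\dots,y_N$, where $N=q-1+d$. It is equivalent to $p_\gamma$, which has two consequences. First, the $y_i$ span $\mathbb R^q$, because $E(yy^T)$ has the positive eigenvalues $1-\rho$ and $4\gamma/q$. Second, the even integer $S=1_q^Ty$ satisfies $E\{S(S-2)\}=0$, so that

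$$1_q^Ty_i\in\{0,2\},\qquad1\le i\le N. \tag{A.5}$$

Since $\gamma$ is not exceptional, the same points carry masses $w_i'\ge0$ giving a measure equivalent to $p_{\gamma'}$ with $\gamma'\ne\gamma$. By (3), its parameter $\rho'$ differs from $\rho$. Put $c_i=w_i/(1-\rho)-w_i'/(1-\rho')$. Then (1) gives

$$\sum c_iy_iy_i^T=\kappa J_q,\qquad\kappa=\frac\rho{1-\rho}-\frac{\rho'}{1-\rho'}\ne0 .$$

Let $Y$ be the matrix whose rows are the $y_i^T$ with $c_i\neq0$. Suppose it has $k$ rows and rank $r$. The last display says that $Y^TQY=\kappa J_q$ for a nonsingular diagonal matrix $Q$. Sylvester's rank inequality yields $1\ge2r-k$. As all $N$ vectors span $\mathbb R^q$, we get $q\le r+(N-k)\le N-r+1$. Thus $r\le d$.

The same identity shows that $1_q^T$ lies in the row space of $Y$. After relabelling, $1_q=\sum_{i=1}^rb_iy_i$ with $y_1,\dots,y_r$ linearly independent. Here $r\ge2$, by (A.5) and $q\ge4$. Restrict the rows $y_1^T,\dots,y_r^T$ to $r$ coordinates on which they form a nonsingular matrix $M$, so that $b^TM=1_r^T$. By (A.5), $q/2=b^Th=1_r^TM^{-1}h$ for a binary vector $h$. Hadamard's inequality now gives

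$$\frac q2\,|\det M|=\left|\det\begin{pmatrix}M&h\\1_r^T&0\end{pmatrix}\right|\le(r+1)^{(r+1)/2}.$$

A sign matrix of order at least two has even determinant, so $|\det M|\ge2$. Hence $q\le(d+1)^{(d+1)/2}$, and the asymptotic form follows on taking logarithms. □

***Proof of Lemma 4.*** Put $\alpha=1-\rho\ge1$, and let $2^K$ be the largest group size. By Carathéodory's theorem, we may assume that the random pattern takes at most $L=\binom{\ell+2}2$ values. For a pattern of probability $\pi$, write $\pi/\alpha$ as a sum of distinct terms $2^{-j}$, $0\le j\le K$, and a remainder less than $2^{-K}$. Regard each nonzero summand as a segment of that length, labelled by the pattern, and call it a *piece*.

Consider group $i$, of size $q_i=2^k$. By (4), the pieces with $\sigma_i=0$ have total length $\{1-E(\sigma_i^2)\}/\alpha=1-2^{-k}$. Lay copies of them along $[2^{-k},1]$, from the right, in nonincreasing order of length. A piece of length $2^{-j}$ with $j\le K$ then occupies $[a2^{-j},(a+1)2^{-j}]$ for some integer $1\le a<2^j$. Call $[b2^{-k},(b+1)2^{-k}]$ *cell* $b$ of the group, for $1\le b<2^k$. Such a piece is a union of cells if $j\le k$, and lies within one cell otherwise.

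A remainder piece is shorter than every cell, so each group places at most one cell boundary in its interior. Cut it at all these points, and treat the parts as separate pieces with the same label. There are now at most $L(K+\ell+2)$ pieces. For every group with $\sigma_i=0$, each piece is a union of cells as above or lies within one cell.

Let $h_b^{(k)}$, $0\le b<2^k$, be the columns of the Sylvester Hadamard matrix of order $2^k$. They are indexed so that $h_0^{(k)}$ consists of ones and $h^{(k)}_{a2^{k-j}+b}=h_a^{(j)}\otimes h_b^{(k-j)}$. To generate $y$, select a piece with probability $\alpha$ times its length. On group $i$, of size $2^k$, let $y$ be

1. the constant $\sigma_i$, if $\sigma_i\ne0$;
2. $h_a^{(j)}\otimes\varepsilon$, with $\varepsilon$ a vector of $2^{k-j}$ random signs, if $\sigma_i=0$ and the piece is the union of cells $[a2^{-j},(a+1)2^{-j}]$;
3. $\varepsilon h_b^{(k)}$, with $\varepsilon$ one random sign, if $\sigma_i=0$ and the piece is a proper part of cell $b$.

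The signs used by a piece, over all groups, number at most $q$. Take them from a single Hadamard matrix, so that they are uncorrelated with mean zero. In cases 2 and 3 the entries on the group sum to zero. Since $\sigma\ne-1_\ell$, it follows that $y\ne-1_q$, so we have a design measure.

The mean of $y$ on group $i$ is $E(\sigma_i)=\mu$. Coordinates in different groups $i,i'$ have product moment $E(\sigma_i\sigma_{i'})=\rho$. Within group $i$, a piece in case 2 contributes to $E(yy^T)$ the matrix

$$\alpha2^{-j}\,h_a^{(j)}h_a^{(j)T}\otimes I_{2^{k-j}}=\alpha2^{-k}\sum_b h_b^{(k)}h_b^{(k)T},$$

where the sum is over the cells that it covers. So cases 2 and 3 together contribute

$$\alpha2^{-k}\sum_{b\ge1}h_b^{(k)}h_b^{(k)T}=\alpha(I_{q_i}-J_{q_i}/q_i).$$

Case 1 contributes $(\alpha/q_i+\rho)J_{q_i}$, and (1) follows.

Finally, case 2 uses one sign for each cell covered, and hence at most $q$ signs over all pieces. Case 3 uses at most $\ell$ signs in each piece. A piece with $r$ signs yields at most $r+\Delta(q)$ points. The support size is therefore at most $q+L(K+\ell+2)\{\ell+\Delta(q)\}$, and $K\le\log_2q$. □

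***Proof of Lemma 5.*** Put $r_0=q$. As long as $r_k\ge600$, put

$$r_{k+1}=\lfloor(r_k-200)/2\rfloor,\qquad f_k=r_k-2r_{k+1}\in\{200,201\}.$$

Let $K\ge1$ be the first index with $r_K<600$, and put $f_K=r_K$, which is at least 200. Then $r_k=\sum_{j\ge k}2^{j-k}f_j$. Take $f_k$ groups of size $2^k$ for $0\le k\le K$. Since $200\cdot2^K\le q$, we have $\ell\le600(K+1)\le600\log_2q$.

(a) Put $\alpha=1-\rho$, so that $\rho\le0$ and $1\le\alpha<1.01$. For any vector $\sigma\in\mathbb R^\ell$, let $R_k$ be the sum of its entries over the groups of size $2^k$, and put $S_k=\sum_{j\ge k}2^{j-k}R_j$. Thus $R_k=S_k-2S_{k+1}$, with $S_{K+1}=0$. We first compute the moments that the $S_k$ should have, then realize these by bounded integers, and finally recover a pattern.

*The required moments.* Let $\bar\sigma$ be the vector of group averages of $y$ under $\nu_{(q+s)/2}$. It satisfies (4). For $\bar\sigma$, the quantity $2^kS_k$ is the sum of $y$ over $2^kr_k$ coordinates, and these sets of coordinates are nested. So $S_0=s$ and, by (1), (2) and the identity $q\rho=s^2/q-\alpha$,

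$$E(S_k)=sv_k,\qquad E(S_jS_k)=u_jv_k\qquad(1\le j\le k\le K), \tag{A.6}$$

where $v_k=r_k/q$, $u_k=\alpha a_k+s^2v_k$ and $a_k=q2^{-k}-r_k$.

Here $a_0=0$, and for $k<K$ we have $a_{k+1}=(a_k+f_k)/2$ and $v_{k+1}\le v_k/2$. It follows that, for $1\le k\le K$,

$$100\le a_k\le201,\qquad v_k\le2^{-k},\qquad100\le u_k\le210 .$$

For $1\le k<K$ we also have $a_{k+1}\ge a_k-\frac12$, and hence $u_{k+1}\ge u_k-3\ge\frac23u_k$. Put $\tau_k=v_k/u_k$ and $\tau_{K+1}=0$. Then $\tau_1\le1/200$ and $\tau_{k+1}\le\frac34\tau_k$.

*An integer vector with these moments.* Let $U_j=(u_1,\dots,u_j,0,\dots,0)^T\in\mathbb R^K$ and $U_0=0$. The finite measure with masses $\tau_j-\tau_{j+1}$ at $U_j$, $1\le j\le K$, has first moments $v_k$ and the second moments in (A.6).

For each $j$, move mass $\tau_j/8$ from each of $U_{j-1}$ and $U_j$ to their midpoint. Mass at $U_0$ does not affect these moments and is ignored. The resulting measure $\Lambda$ has mass $(7\tau_j-9\tau_{j+1})/8\ge0$ at $U_j$ and mass $\tau_j/4$ at $(U_{j-1}+U_j)/2$. Its first and second moments are as before, except that the $k$th diagonal second moment has dropped by $\tau_ku_k^2/16\ge625\tau_k$. The vectors with nonzero $k$th coordinate have total mass $9\tau_k/8$.

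For each atom $z$ of $\Lambda$, assign probabilities $(50\pm5s)\Lambda(\{z\})$ to the vectors $\pm z/10$. This uses total probability $100\cdot9\tau_1/8\le9/16$. It gives first moments $sv_k$ and the second moments of $\Lambda$.

Now round the coordinates to adjacent integers, independently and without bias, leaving integer coordinates unchanged. Among the first two moments, this affects only the diagonal second moments. It raises the $k$th by at most $\frac14\cdot100\cdot9\tau_k/8<29\tau_k$. That moment therefore falls short of its value in (A.6) by some $\delta_k$ with

$$0\le\delta_k\le u_kv_k/16\le14\cdot2^{-k}.$$

Make up the shortfall by assigning probability $\delta_k/200$ to each of $\pm10$ times the $k$th unit vector. This uses total probability at most $0.14$. Put the remaining probability at the origin.

We now have an integer random vector $(S_1,\dots,S_K)$ satisfying (A.6), with $|S_k|\le21$. Put $S_0=s$, $S_{K+1}=0$ and $R_k=S_k-2S_{k+1}$. Then $(R_0,\dots,R_K)$ has the same first and second moments as it has for $\bar\sigma$. Also $|R_k|\le63<f_k$ and $R_0\equiv s\equiv f_0\pmod2$.

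*The pattern.* Given the $R_k$, we choose the number $Z_k$ of nonzero entries of $\sigma$ among the groups of size $2^k$. Put $Z_0=f_0$. For $k\ge1$, let an independent coin decide whether $Z_k$ is $|R_k|$ or the member of $\{f_k-1,f_k\}$ with the parity of $R_k$. As $R_k$ is an integer and $\rho\le0$,

$$E|R_k|\le E(R_k^2)=f_k\alpha2^{-k}+f_k^2\rho\le f_k(\alpha2^{-k}+\rho)\le f_k/2\le f_k-1 .$$

So the bias of the coin can be chosen to make $E(Z_k)=f_k(\alpha2^{-k}+\rho)$, an equality that also holds for $k=0$.

Independently for each $k$, distribute $(Z_k+R_k)/2$ entries $+1$, $(Z_k-R_k)/2$ entries $-1$ and $f_k-Z_k$ zeros uniformly at random among the groups of size $2^k$. The resulting $\sigma$ is a pattern, because $\sum q_i\sigma_i=s\ge0$.

The laws of $\sigma$ and $\bar\sigma$ are both invariant under permutations of groups of equal size. Their first two moments are therefore determined by those of $(R_0,\dots,R_K)$ and by the expected sum of squared entries over the groups of each size. These agree, so $\sigma$ satisfies (4).

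(b) Single out two groups of size 2 and declare exactly one of them, chosen by a fair coin, to be nonzero. Declare each other group $i$ nonzero with probability $1/q_i$. Give the nonzero entries independent fair signs. Some entry is always zero, so this is a pattern, and (4) holds with $\mu=\rho=0$. □

***Proof of Theorem 3.*** The cases $q<600$ are absorbed in $C$, so let $q\ge600$. Lemmas 4 and 5(b) supply a measure $p^\circ$ as required in Lemma 2(b). By (i), (ii) and Lemma 2, under either criterion some optimal measure satisfies (1) with $(\mu,\rho)$ a convex combination of the pairs in Lemma 5. In particular $\rho\le0$.

Since (4) is affine in $(\mu,\rho)$, the corresponding mixture of random patterns represents this pair. Lemma 4, with $\ell\le600\log_2q$, gives an equivalent measure with the stated support size. It is optimal by Lemma 1. □

***Proof of Theorem 4.*** (a) Let $x_1,\dots,x_N$ be the incidence vectors of the distinct blocks, and let $w_i$ be their relative frequencies. Put $y_i=(qx_i-k1_q)/\{k(q-k)\}^{1/2}$. Then $y_i^Ty_i=q$, $1_q^Ty_i=0$, and $c^{1/2}y_i$ has integer entries.

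The balance of the design gives $\sum w_iy_i=0$ and shows that $\sum w_iy_iy_i^T$ is a linear combination of $I_q$ and $J_q$. This matrix has trace $q$ and annihilates $1_q$, so it equals $\{q/(q-1)\}(I_q-J_q/q)$. Apply Lemma 3 with $\omega_i=w_i(q-1)/q$, $\lambda=1/q$ and $\beta=0$. The asymptotic form follows because $c$ depends only on $k/q$.

(b) Theorem 3 with $t=0$ gives a measure equivalent to $p_{\rm ev2}$ with the stated support size. Its support lies in $\Omega_{q/2}$, because $E\{(1_q^Ty)^2\}=0$. The conditions for equivalence are linear equations in the masses with rational coefficients. They therefore have a nonnegative rational solution on this support, and clearing denominators gives the BIB design. □
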